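# Two Letters and Threshold Two Make Counter Free Regular Languages Unlearnable from Text

Claude

*Autonomous unpublished manuscript*

Let $A$ be a finite nonempty alphabet and $k\ge 1$. A language $L\subseteq A^*$ is **counter free of threshold** $k$ if, for all words $u,v,w$,

$$uv^kw\in L\iff uv^{k+1}w\in L. \tag{1}$$

Equivalently, $L$ is a union of classes of $\sim_k$, the least congruence with $v^k\sim_k v^{k+1}$ for all $v$. As in Kracht [5], $\mathbb{RQ}_k(A)$ denotes the class of regular languages of this kind. It contains $A^*$, is closed under Boolean operations, and grows with $k$.

Prompted by Kornai's suggestion that natural languages are regular of threshold 4, Kracht asked which of these classes can be learned from positive examples. A **text** for $L$ is an infinite sequence whose entries are exactly the words of $L$. A **learner** is any function from finite sequences of words to languages. It **learns** $L$ if its guesses on the initial segments of every text for $L$ are eventually equal to $L$. A class is **learnable** if one learner learns all its members. The learners of [5] must also be computable and use only their previous guess and the newest word. The results below hold with or without these restrictions.

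Theorem 9 of [5] states that $\mathbb{RQ}_k(A)$ is finite if $|A|=1$, or if $|A|=2$ and $k\le2$, and that it is not learnable otherwise. Under definition (1), two of these cases need correction: for $|A|=k=2$ the class is infinite and not learnable, and for $|A|\ge3$, $k=1$ it is finite and learnable. This note proves all the other cases as stated, together with both corrections. A one-sided variant of (1), which also appears in [5], is treated at the end.

Kracht's proof combines Angluin's telltales [1], Thue's infinite square free word [8], a closure operator, and a separate recoding for two letters. Its plan is to remove from $A^*$ one long word without $k$-th powers. The main combinatorial work therefore lies in Thue's theorem, and for $|A|=k=2$ no such words exist. We instead take iterated preimages of one regular language under one map that shortens words. This settles all $|A|\ge2$ and $k\ge2$ together. It uses none of the four ingredients above, and no word has to be proved free of powers.

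The closest earlier result is that of Brzozowski, Culik and Gabrielian [2]: over two or more letters there are finitely many languages of threshold 1 and infinitely many of threshold 2. The substitution $h$ used below is classical. As far as I recall it is also the one used in [2], whose text I have not been able to consult. The idea of studying $\sim_2$ by undoing a substitution is also known. Plyushchenko and Shur [7], following Bakirov and Sukhanov, undo the Thue–Morse substitution after several normalising reductions. The contribution here is the short route through Lemmas 3 and 4, which needs no normalisation and produces regular languages directly.

From learning theory we need only Gold's diagonal argument [3].

**Lemma 1 (Gold)** *Suppose a class contains $A^*$ and, for each $n$, a language $K_n\ne A^*$ that includes all words of length at most $n$. Then the class is not learnable.*

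**Proof.** Suppose $\alpha$ learns every $K_n$, and list $A^*$ as $z_0,z_1,\dots$. We build a sequence in rounds. In round $i$, append $z_i$. The sequence so far is the beginning of a text for some $K_n$. Continue along that text until $\alpha$ guesses $K_n$. The rounds produce a text for $A^*$ on which $\alpha$ is wrong infinitely often. □

Now fix two letters $\mathtt a,\mathtt b\in A$.

**Definition 2** *For $x\in\{\mathtt a,\mathtt b\}^*$, form $f(x)$ by sliding a window of three letters along $x$ from left to right, writing $\mathtt a$ for each $\mathtt{aab}$, $\mathtt b$ for each $\mathtt{abb}$, and nothing for the other windows. Let $T$ be the set of words in $\{\mathtt a,\mathtt b\}^*$ that begin with $\mathtt{aa}$, end with $\mathtt{bb}$, and have none of the **forbidden** factors*

$$\mathtt{aabb},\qquad \mathtt{bbaba},\qquad \mathtt{babaa}.$$

**Lemma 3** *$uv^2w\in T$ if and only if $uv^3w\in T$.*

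**Proof.** We may assume $v$ is nonempty. The two words use the same letters and share the prefix $uv^2$ and the suffix $v^2w$. So it suffices to show that every occurrence of a forbidden factor $p$, in either word, lies within this prefix or this suffix.

Any other occurrence in $uv^2w$ extends beyond $v^2$ on both sides. But removing the end letters of $p$ leaves $\mathtt{ab}$, $\mathtt{bab}$ or $\mathtt{aba}$, and these contain no square.

Any other occurrence in $uv^3w$ extends beyond the middle $v$ on both sides. Since $p$ has no three equal letters in a row, $|v|\ge2$. As $|p|\le5$, it extends by at most two letters on each side, so it lies within $v^3$. Thus $p$ has period $|v|\le|p|-2$, and its first and last pairs of letters each occur twice in it. But each forbidden factor begins or ends with a double letter that occurs in it only once. □

**Lemma 4** *If $uv^2w\in T$, then $f(uv^2w)\sim_2 f(uv^3w)$.*

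**Proof.** If $|v|\le1$, the extra $v$ adds at most a window $\mathtt{aaa}$ or $\mathtt{bbb}$, so the two images are equal. Let $|v|\ge2$, and write

$$f(v)=V,\qquad f(uv)=UV,\qquad f(vv)=VJV,\qquad f(vw)=VW,$$

where $J$ comes from the two windows that cross the cut in $v|v$. Then

$$f(uv^2w)=U\,VJV\,W,\qquad f(uv^3w)=U\,VJVJV\,W. \tag{2}$$

It suffices to show that $U$ ends with $J$ or $W$ begins with $J$. The second word in (2) then arises from the first by replacing $(JV)^2$ with $(JV)^3$, or $(VJ)^2$ with $(VJ)^3$.

If $J$ is empty we are done. The two windows cannot both contribute, since they would then form $\mathtt{aabb}$. So $J$ is one letter. Reversing words and exchanging $\mathtt a$ with $\mathtt b$ preserves $T$ and commutes with $f$, so we may assume $J=\mathtt a$. The window $\mathtt{aab}$ can be cut in two ways.

*The cut is $\mathtt{aa}|\mathtt b$.* Then $v$ ends with $\mathtt{aa}$. The word $\mathtt{aa}w$ ends with $\mathtt b$, so it begins with $\mathtt a^m\mathtt b$ for some $m\ge2$. Hence $W=f(\mathtt{aa}w)$ begins with $\mathtt a$.

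*The cut is $\mathtt a|\mathtt{ab}$.* Then $v$ begins with $\mathtt{ab}$ and ends with $\mathtt a$. Since $vv$ avoids $\mathtt{aabb}$, $v$ begins with $\mathtt{aba}$. The word $u\,\mathtt{aba}$ begins with $\mathtt{aa}$, so it has a last double letter, after which the letters alternate. If this were $\mathtt{bb}$, it would be followed by $\mathtt{aba}$, which is forbidden. So it is $\mathtt{aa}$, and $u\,\mathtt{ab}$ ends with $\mathtt{aab}(\mathtt{ab})^m$ for some $m\ge0$. Hence $U=f(u\,\mathtt{ab})$ ends with $\mathtt a$. □

**Theorem 5** *If $|A|\ge2$ and $k\ge2$, then $\mathbb{RQ}_k(A)$ is infinite and not learnable.*

**Proof.** Put

$$L_0:=T,\qquad L_{n+1}:=\{x\in T: f(x)\in L_n\}. \tag{3}$$

Three facts follow by induction on $n$.

First, $L_n\in\mathbb{RQ}_2(A)$. Lemmas 3 and 4 give the threshold. Regularity holds because $T$ is regular, and an automaton that remembers the last two letters of $x$ can feed $f(x)$ to an automaton for the preceding language.

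Second, all words of $L_n$ are longer than $n$, because $f$ shortens every word of $T$.

Third, $L_n$ is nonempty. We have $\mathtt{aababb}\in L_0$. Given $x\in L_n$, apply the substitution $h:\mathtt a\mapsto\mathtt{aab},\ \mathtt b\mapsto\mathtt{abb}$. In $h(x)$ the factor $\mathtt{ba}$ occurs exactly at the boundaries between blocks, which are three letters apart. So $h(x)$ avoids $\mathtt{aabb}$ and $\mathtt{baba}$, and $f(h(x))=x$. Since $x\in T$, the word $h(x)$ also begins with $\mathtt{aa}$ and ends with $\mathtt{bb}$. Hence $h(x)\in L_{n+1}$.

The languages $K_n:=A^*-L_n$ therefore lie in $\mathbb{RQ}_2(A)\subseteq\mathbb{RQ}_k(A)$, infinitely many of them are distinct, and Lemma 1 applies. □

This completes the negative part. Threshold 1 is governed by a theorem of Green and Rees [4], for which we include a condensed form of the standard proof (see [6, Chapter 2]).

**Lemma 6 (Green and Rees)** *For finite $A$, the congruence $\sim_1$ has finitely many classes.*

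**Proof.** Write $\sim$ for $\sim_1$. We first show that

$$xyx\sim x\quad\text{whenever every letter of $y$ occurs in $x$.} \tag{4}$$

For such $y$ there is a $z$ with $x\sim xyz$. This is clear for empty $y$. If it holds for $y$, and $x=sct$ with $c$ a letter, then doubling $cty$ gives $x\sim sctyz\sim x(yc)(tyz)$, so it holds for $yc$. Now $xyx\sim xyxyz\sim xyz\sim x$, which is (4).

Let $x$ be nonempty, and let $p$ and $q$ be its shortest prefix and shortest suffix that contain all its letters. Write $xx=pyq$. Three uses of (4) give

$$x\sim pyq\sim(pqp)\,y\,(qpq)=(pq)(pyq)(pq)\sim pq.$$

Here $p=p'c$ and $q=dq'$, where $c,d$ are letters and each of $p',q'$ uses fewer distinct letters than $x$. The class of $x$ is determined by $c$, $d$ and the classes of $p'$ and $q'$. Induction on the number of distinct letters finishes the proof. □

**Theorem 7** *For a finite nonempty alphabet $A$ and a threshold $k\ge1$ in the sense of (1), the classification is as follows.*

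① *If $|A|=1$, then $\mathbb{RQ}_k(A)$ is finite and learnable.*

② *If $|A|\ge2$ and $k=1$, then $\mathbb{RQ}_k(A)$ is finite and learnable.*

③ *If $|A|\ge2$ and $k\ge2$, then $\mathbb{RQ}_k(A)$ is infinite and not learnable.*

**Proof.** Case ③ is Theorem 5. In case ① every word is equivalent to one of length at most $k$, and in case ② Lemma 6 applies. In both, $\sim_k$ has finitely many classes, so $\mathbb{RQ}_k(A)$ is finite.

To learn it, start with $\varnothing$ and always guess the least member containing the previous guess and the new word. This is computable from a finite list of automata. The guesses increase, stay within the target, and eventually include each of its words. Since the class is finite, they stabilise at the target. □

**Remark.** The opening sentence of [5] asks only that $uv^kw\in L$ imply $uv^{k+n}w\in L$ for all $n$. This is weaker than (1), although [5] treats the two as equivalent. Under the weaker definition every finiteness claim fails, since all the languages $\mathtt a^m\mathtt a^*$ qualify. All the negative claims of [5], however, then hold. For $k\ge2$ this follows from Theorem 5, since the classes only grow. For $k=1$ and $|A|\ge3$, Kracht's languages $A^*-\{x\}$ with $x$ square free qualify. So Lemma 1 applies once we have an infinite square free word on three letters. For completeness, here is the classical Thue–Morse argument, which was not needed above.

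Let $t_j\in\{0,1\}$ be the parity of the binary digit sum of $j$, so that $t_{2j}=t_j$ and $t_{2j+1}=1-t_j$. Put $d_j:=t_{j+1}-t_j\in\{-1,0,1\}$. Suppose $d_j=d_{j+p}$ for $i\le j<i+p$, with $p\ge1$ as small as possible. Then $t_{j+p}-t_j$ is a constant integer $\delta$ for $i\le j\le i+p$, and $2\delta=t_{i+2p}-t_i$ forces $\delta=0$. If $p$ is even, keeping every second index gives a square in $d$ of period $p/2$ at $\lfloor i/2\rfloor$, against minimality. If $p$ is odd, one of $j$ and $j+p$ is even, so $d_j\ne0$ for $i\le j<i+p$. Then $t$ changes an odd number of times between $i$ and $i+p$, contradicting $\delta=0$. Thus $d$ is square free.
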